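# A short proof of Kaplansky's theorem for linear games over self-dual cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gowda and Ravindran extended Kaplansky's theorem on completely mixed matrix games to a linear transformation $L$ on a finite dimensional real inner product space with a self-dual cone. Their theorem says that if all optimal strategies of one player are interior, then the same holds for the other player and the optimal pair is unique. It also describes the value, the kernel, and the transposed game. We derive the entire theorem from one observation: under its hypothesis, $L^T$ restricts to a bijection between two hyperplanes. No coordinates, determinants, or reduction to value zero are needed. We also give a self-contained proof of the companion theorem that a **Z**-transformation on such a cone has positive value exactly when it is positive stable, and is then completely mixed.

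*MSC:* 91A05, 15B48

*Keywords:* Self-dual cone, Value, Completely mixed game, **Z**-transformation, Positive stable

## 1. Introduction

The subject of this note is the completely mixed property of a zero-sum game. A matrix game has this property when every optimal strategy of either player gives positive weight to all pure strategies. Kaplansky [8] proved that for a square matrix it is enough to check one player, and that the optimal strategies are then unique. Raghavan [11] proved that a **Z**-matrix with positive value is completely mixed, and connected the sign of the value with positive stability.

In [6], Gowda and Ravindran carry both results over to the following setting. Let $V\neq\{0\}$ be a finite dimensional real inner product space, and let $K\subseteq V$ be a *self-dual cone*:
$$K=\{x\in V:\langle x,y\rangle\ge 0\ \text{ for all } y\in K\}.$$
A point $e$ of the interior $K^\circ$ determines the set of *strategies*
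$$\Delta:=\{x\in K:\langle x,e\rangle=1\}.$$
Let $L:V\to V$ be linear, with transpose $L^T$. The min–max theorem [9] states that a bilinear function on a product of two nonempty compact convex sets in finite dimensions has a saddle point. Hence there is an *optimal pair* $(\bar x,\bar y)\in\Delta\times\Delta$, that is, one with
$$\langle L(x),\bar y\rangle\le\langle L(\bar x),\bar y\rangle\le\langle L(\bar x),y\rangle\qquad(x,y\in\Delta).$$
All optimal pairs have the same pay-off, namely the *value*
$$v(L)=\max_{x\in\Delta}\min_{y\in\Delta}\langle L(x),y\rangle. \tag{1}$$
One calls $L$ *completely mixed* if all its optimal pairs lie in $K^\circ\times K^\circ$.

We prove the two central results of [6] in full:

- **The extension of Kaplansky's theorem** [6, Theorems 4 and 5]. If $\bar y\in K^\circ$ for every optimal pair, then $L$ and $L^T$ are completely mixed and have the same value, and the optimal pair is unique. This is the main theorem; see Theorem 1 for the complete statement.
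- **The extension of Raghavan's theorem** [6, Theorem 6]. A **Z**-transformation on $K$ has positive value if and only if it is positive stable, and it is then completely mixed; see Theorem 2.

The proof of the first result in [6] adapts Kaplansky's argument. It shifts the value to zero, determines the kernels by means of a two-case boundary lemma, and proves uniqueness. To show that $\bar x$ is interior, it then chooses an adapted orthonormal basis, finds a zero row in the adjugate matrix, extracts a vector from the kernel of a submatrix, and distinguishes two further cases. This is the only proof for self-dual cones known to us. The later paper [5] quotes the theorem and uses it to study **Z**-transformations of value zero. Related games are treated in [10,13], whose proofs we have not compared with ours.

From [6,8] we keep complementarity and the idea of moving an optimal strategy to the boundary. The simplification comes from applying that idea just once, to the *inequality* $L^T(u)\le0$ on the hyperplane $e^\perp$. Comparing dimensions then gives
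$$L^T(e^\perp)=\bar x^\perp,$$
and the theorem can be read off. The only outside tools are the supporting hyperplane theorem and the min–max theorem, which is already needed to set up the game.

Section 2 records what optimality means in terms of the cone. Section 3 proves the main theorem, and Section 4 treats **Z**-transformations. Section 5 comments on games between two different spaces.

## 2. Preliminaries

### 2.1. Self-dual cones

We write $x\ge y$ or $y\le x$ for $x-y\in K$, and $x>0$ for $x\in K^\circ$. The orthogonal complement of $x$ is $x^\perp$. For $x\in K$,
$$x>0\iff x^\perp\cap K=\{0\}. \tag{2}$$
Indeed, if $K$ contains a closed ball of radius $\varepsilon>0$ about $x$, then $\langle x,y\rangle\ge\varepsilon\|y\|$ for all $y\in K$. If instead $x$ lies on the boundary $\partial K$, the inward normal of a supporting hyperplane at $x$ is a nonzero element of $x^\perp\cap K$.

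The same estimate, with $x=e$, shows that $\Delta$ is compact and that each nonzero element of $K$ is a positive multiple of a strategy.

### 2.2. Optimal pairs

For $\bar x,\bar y\in\Delta$ and $v\in\mathbb R$,
$$(\bar x,\bar y)\text{ is optimal and }v=v(L)\iff L^T(\bar y)\le v\,e\le L(\bar x). \tag{3}$$
This only rewrites the definition: by self-duality, the right side says that $\langle L(x),\bar y\rangle\le v\le\langle L(\bar x),y\rangle$ for all $x,y\in\Delta$. By (3), $(\bar x,\bar y)$ is optimal for $L$ exactly when $(\bar y,\bar x)$ is optimal for $-L^T$.

For an optimal pair and $v=v(L)$, the elements $L(\bar x)-v\,e$ and $v\,e-L^T(\bar y)$ of $K$ are orthogonal to $\bar y$ and $\bar x$, respectively. So (2) gives the complementarity relations
$$\bar y>0\ \Rightarrow\ L(\bar x)=v\,e,\qquad\quad \bar x>0\ \Rightarrow\ L^T(\bar y)=v\,e. \tag{4}$$

## 3. Completely mixed games

The following statement contains [6, Theorem 5]. Its case $v=0$, applied to $L$ and $L^T$, gives [6, Theorem 4].

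**Theorem 1.** *Let $L$ be a linear transformation on $V$ and put $v=v(L)$. These conditions are equivalent:*

*(a) $\bar y>0$ for every optimal pair $(\bar x,\bar y)$.*

*(a′) $\bar x>0$ for every optimal pair $(\bar x,\bar y)$.*

*(b) $L$ is completely mixed.*

*They imply the following:*

*(i) $v(L^T)=v$.*

*(ii) $L^T$ is completely mixed.*

*(iii) $\operatorname{Ker}(L)\cap e^\perp=\{0\}$.*

*(iv) $L$ is singular if and only if $v=0$, and then $\dim\operatorname{Ker}(L)=1$.*

*(v) $L$ is invertible if and only if $v\ne0$, and then $v=1/\langle L^{-1}(e),e\rangle$.*

*(vi) There is exactly one optimal pair $(\bar x,\bar y)$, and $L(\bar x)=v\,e=L^T(\bar y)$. For $v\neq0$, it is given by $\bar x=v\,L^{-1}(e)$ and $\bar y=v\,(L^T)^{-1}(e)$.*

**Proof.** Assume (a), and let $(\bar x,\bar y)$ be any optimal pair. Then
$$u\in e^\perp,\quad L^T(u)\le0\quad\Longrightarrow\quad u=0. \tag{5}$$
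Otherwise the ray $\bar y+tu$, $t\ge0$, leaves the compact set $\Delta$ at a strategy $y\in\partial K$. Since $L^T(y)\le L^T(\bar y)\le v\,e$, the pair $(\bar x,y)$ is optimal by (3), contrary to (a).

By (4), $L(\bar x)=v\,e$. Hence $\langle L^T(u),\bar x\rangle=v\langle u,e\rangle$ for all $u$, and so $L^T$ maps $e^\perp$ into $\bar x^\perp$. This map is injective by (5), and the two hyperplanes have equal dimension. Therefore
$$L^T(e^\perp)=\bar x^\perp. \tag{6}$$
Now (5) says that $\bar x^\perp$ contains no nonzero element of $-K$, hence none of $K$. By (2), $\bar x>0$.

Thus (a) implies (b), and the converse is trivial. Applying this equivalence to $-L^T$ gives (a′) $\Leftrightarrow$ (b).

For the remaining items, take orthogonal complements in (6):
$$L(z)\in\mathbb R\,e\iff z\in\mathbb R\,\bar x. \tag{7}$$

(iii)–(v) By (7), $\operatorname{Ker}(L)\subseteq\mathbb R\,\bar x$. As $\langle\bar x,e\rangle=1$, this gives (iii). As $L(\bar x)=v\,e$, the kernel is $\mathbb R\,\bar x$ when $v=0$ and $\{0\}$ when $v\ne0$. In the latter case, $1=\langle\bar x,e\rangle=v\langle L^{-1}(e),e\rangle$.

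(vi) By (b) and (4), every optimal pair $(x,y)$ satisfies $L(x)=v\,e=L^T(y)$. Then $x=\bar x$ by (7), and $y=\bar y$ by (5) applied to $y-\bar y$. For $v\neq0$, inverting $L$ and $L^T$ gives the formulas.

(i), (ii) By (vi) and (3), $L^T$ has value $v$ and optimal pair $(\bar y,\bar x)$. If $(z,w)$ is any optimal pair for $L^T$, then so is $(\bar y,w)$, again by (3). Since $\bar y>0$, (4) applied to $L^T$ gives $L(w)=v\,e$. Hence $w=\bar x>0$ by (7). So $L^T$ satisfies (a) and is completely mixed. □

**Remark.** For matrix games, another route is available through strict complementarity [3,4]: a pure strategy that earns the value against every optimal strategy of the opponent has positive weight in some optimal strategy. In particular, if $L^T(\bar y)=v\,e$ for all optimal $\bar y$, then some optimal $\bar x$ is interior. This principle fails for general self-dual cones. In $\mathbb R^3$, take
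$$K=\Big\{x: x_1\ge\sqrt{x_2^2+x_3^2}\Big\},\qquad e=(1,0,0),\qquad L(x)=(x_3,\,-x_3,\,x_2-x_1).$$
Here $L^T=-L$, and the only strategy with $L(x)\ge0$ is the boundary point $c=(1,1,0)$. By (3), $v=0$ and $(c,c)$ is the only optimal pair, although $L^T(c)=0=v\,e$.

## 4. The value of a Z-transformation

A linear transformation $L$ is a **Z**-*transformation* on $K$ if $\langle L(x),y\rangle\le0$ whenever $x,y\in K$ are orthogonal. It is an **S**-*transformation* if $L(d)>0$ for some $d>0$. It is *positive stable* if all its eigenvalues have positive real part.

The next theorem contains [6, Theorem 6]. The proof in [6] takes both the stability criterion and the inclusion $L^{-1}(K)\subseteq K$ from [7]. We prove the criterion directly and do not need the inclusion.

**Theorem 2.** *For a **Z**-transformation $L$ on $K$, these conditions are equivalent:*

*(a) $v(L)>0$.*

*(b) $L$ is an **S**-transformation.*

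*(c) $L$ is positive stable.*

*When they hold, $L$ is completely mixed and invertible,*
$$v(L)=v(L^T)=\frac1{\langle L^{-1}(e),e\rangle},$$
*and the only optimal pair is $\big(v(L)\,L^{-1}(e),\ v(L)\,(L^T)^{-1}(e)\big)$.*

**Proof.** Assume (a), and let $(\bar x,\bar y)$ be any optimal pair. Every $y\in\Delta$ satisfies $\langle L(\bar x),y\rangle\ge v(L)>0$, so by the **Z**-property no strategy is orthogonal to $\bar x$. Thus $\bar x>0$ by (2), and Theorem 1 yields all the final assertions. It also gives $L(\bar x)=v(L)\,e>0$, which proves (b).

(b) ⇒ (a). Take $d>0$ with $L(d)>0$, scaled to lie in $\Delta$. By (1), $v(L)\ge\min_{y\in\Delta}\langle L(d),y\rangle>0$.

(b) ⇒ (c). Keep $d$, and extend $L$ and the functionals $\langle\cdot,y\rangle$ complex-linearly to $V+iV$. Let $L(z)=\lambda z$ with $z\ne0$. Choose $w\in\Delta$ maximizing $|\langle z,y\rangle|/\langle d,y\rangle$ over $y\in\Delta$. The maximum is positive because $\Delta$ spans $V$. After multiplying $z$ by a complex scalar, we therefore have
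$$\langle z,w\rangle=\langle d,w\rangle\qquad\text{and}\qquad|\langle z,y\rangle|\le\langle d,y\rangle\quad(y\in\Delta).$$
So $d-\operatorname{Re}z$ belongs to $K$ and is orthogonal to $w$. The **Z**-property gives
$$0\ \ge\ \langle L(d-\operatorname{Re}z),w\rangle=\langle L(d),w\rangle-(\operatorname{Re}\lambda)\langle d,w\rangle .$$
Both inner products on the right are positive, so $\operatorname{Re}\lambda>0$.

(c) ⇒ (a). Suppose $v(L)\le0$. Each $L+tI$, $t\in\mathbb R$, is a **Z**-transformation. The function $f(t):=v(L+tI)$ is continuous, by (1) and the boundedness of $\Delta$. It is positive for large $t$, since then $(L+tI)(e)>0$. Hence $f$ has a largest zero $s\ge0$, and $f(t)>0$ for $t>s$. For such $t$, the first paragraph provides $x_t\in\Delta$ with
$$(L+tI)(x_t)=f(t)\,e.$$
Any cluster point $x\in\Delta$ of $x_t$ as $t\downarrow s$ satisfies $L(x)=-s\,x$. This contradicts (c). □

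**Remark.** The equivalence of (b) and (c) is known [7], and belongs to the Perron–Frobenius theory of cross-positive matrices [12]. Our step (b) ⇒ (c) is a cone version of the largest-component argument for Gershgorin's theorem. The idea of locating an eigenvalue as a zero of a game value comes from game-theoretic treatments of the Perron–Frobenius theorem; see [2] and [1, Chapter 1]. The use of the **Z**-property to exclude a boundary strategy appears, for $\bar y$, in the proof of [6, Theorem 6].

## 5. Concluding remarks

The proof of (a) ⇒ (b) in Theorem 1 uses the fact that both players work in the same space only to obtain equality in (6). Suppose that $L:V_1\to V_2$, where each nonzero finite dimensional space $V_i$ has its own self-dual cone and interior point $e_i$. This setting is proposed in [6, Section 8].

Under condition (a), the same argument embeds $e_2^\perp$ in $\bar x^\perp$, so $\dim V_2\le\dim V_1$. If the dimensions agree, it gives $\bar x>0$ as before. Conversely, if the game is completely mixed, the argument applies to $-L^T$ as well and gives the reverse inequality. Thus, under (a), the game is completely mixed if and only if $\dim V_1=\dim V_2$. For nonnegative orthants, this recovers Kaplansky's result [8] that a completely mixed game has a square matrix.
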